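# Discerning the Linear Convergence of ADMM from Training and Test Errors: Gaussian Least Squares with an Arbitrary Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that the alternating direction method of multipliers (ADMM) converges linearly on underdetermined regression problems usually rely on the structure of the regularizer, and their rates involve Hoffman-type constants of unknown size. We show that, for least squares with Gaussian design and Gaussian noise, no such structure is needed.

Consider $m$ samples, $n$ unknowns and any closed proper convex regularizer fixed independently of the data. Suppose that the training error of the solution exceeds a fixed fraction of its test error. Suppose also that either the noise variance is at least a fixed fraction of the test error, or $n/m$ is bounded. Then, outside an event of probability at most $Cn^3e^{-cm}$, the objective grows quadratically near the exact solution. The modulus, measured in the population norm, depends only on these ratios. The underlying inequality has an optimal constant, which is a Marchenko–Pastur edge.

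It follows that ADMM, applied to the usual splitting between loss and regularizer, converges linearly at an explicit rate. For isotropic designs with bounded $n/m$ and bounded signal-to-noise ratio, it needs $O(1+\log(1/\epsilon))$ iterations, uniformly in the dimension and the regularizer.

**Keywords:** Convex programming, alternating direction method of multipliers, linear convergence, metric subregularity, quadratic growth, Kac–Rice formula, high-dimensional statistics.

## 1. Introduction

We study regularized least squares in the split form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad x-y=0,\qquad f(x):=\frac1{2m}\|Lx-b\|^2, \tag{1}$$

where $L\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $g:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex. Put $\Phi:=f+g$; by a solution we mean a minimizer of $\Phi$. The interesting case is $n>m$, where $f$ is not strongly convex.

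**Algorithm 1 (Proximal ADMM).** Choose $\beta>0$, $G_1,G_2\succeq0$ and $\gamma\in(0,\frac{1+\sqrt5}2)$, and iterate

$$\begin{aligned}
x^{k+1}&=\arg\min_x\ f(x)-\langle\lambda^k,x\rangle+\tfrac\beta2\|x-y^k\|^2+\tfrac12\|x-x^k\|_{G_1}^2,\\
y^{k+1}&=\arg\min_y\ g(y)+\langle\lambda^k,y\rangle+\tfrac\beta2\|x^{k+1}-y\|^2+\tfrac12\|y-y^k\|_{G_2}^2,\\
\lambda^{k+1}&=\lambda^k-\gamma\beta(x^{k+1}-y^{k+1}).
\end{aligned}$$

The original ADMM has $G_1=G_2=0$ and $\gamma=1$.

Yuan, Zeng and Zhang (2020) asked why this method converges linearly on statistical models, and how this can be recognized from the model. Their answer is a list of losses and regularizers for which linear convergence holds for all data. We have two purposes: (1) to give a criterion that applies to every convex regularizer when the data are Gaussian; and (2) to obtain a growth modulus that does not deteriorate with the dimension.

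### 1.1. State-of-the-art

The Karush–Kuhn–Tucker (KKT) map of (1) is

$$T_{KKT}(x,y,\lambda):=\big(\nabla f(x)-\lambda,\ \partial g(y)+\lambda,\ x-y\big).$$

It is *metrically subregular* at a KKT point if, near that point, the distance to $T_{KKT}^{-1}(0)$ is at most a constant times $\operatorname{dist}(0,T_{KKT}(\cdot))$. Subregularity at the limit of Algorithm 1 implies linear convergence of its iterates (Han et al., 2018, Theorem 2; Yuan et al., 2020, Theorem 57). Without strong convexity, the closest results fall into four groups.

**(S1) Special regularizers.** Yuan et al. (2020) verify subregularity for piecewise linear-quadratic regularizers, $\ell_{1,q}$ norms with $1\le q\le2$, and the sparse-group LASSO. Their moduli involve Hoffman-type constants, as do the general bounds of van Treek et al. (2025). For the $\ell_1$ norm, Xiao and Zhang (2013) obtain a rate for a homotopy method in terms of restricted eigenvalues.

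**(S2) Nondegenerate solutions.** Local linear convergence follows from strict complementarity together with geometric assumptions (Liang et al., 2017; Ding et al., 2026). For semi-algebraic problems, strict complementarity and quadratic growth hold after a generic linear perturbation (Drusvyatskiy et al., 2016). These results give no dimension-free modulus.

**(S3) Random polyhedral problems.** Bounds polynomial in the dimension are known for perturbed matrix games (Anagnostides and Sandholm, 2024) and random linear programs (Xiong, 2025).

**(S4) Statistical accuracy.** For broad classes of regularizers, gradient methods converge geometrically up to a tolerance determined by the statistical error (Agarwal et al., 2012; Oymak et al., 2018). Gaussian comparison also gives precise descriptions of the estimator (Thrampoulidis et al., 2018; Miolane and Montanari, 2021). Comparing optimal values, however, does not resolve scales below their random fluctuations.

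Linear convergence to the solution calls for an estimate at arbitrarily small scales. We know of no earlier estimate of this kind with a dimension-free modulus for general $g$ and $n>m$.

### 1.2. Motivating Examples in Machine Learning

**Example 1.** For the nuclear norm, the Lipschitz error bound can fail without strict complementarity (Zhou and So, 2017).

**Example 2.** For the $\ell_{1,q}$ norm with $2<q<\infty$, it can also fail (Zhou et al., 2015).

Thus the approach of (S1) cannot reach these regularizers for all data. Our results apply to both, as well as to overlapping group penalties, total variation and convex constraints. In each case the $y$-step uses the proximal map of the whole regularizer.

### 1.3. Setting for Discussion

**Assumption 1.1 (Gaussian data).** The rows of $L$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$. The response is $b=Lx^\circ+\sigma\omega$, where $\sigma\ge0$ and $\omega\sim N(0,I_m)$ is independent of $L$. The vector $x^\circ$ and the function $g$ are deterministic.

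With $\|d\|_\Sigma^2:=\langle d,\Sigma d\rangle$, the training and test errors are

$$\mathrm{Train}(x):=\tfrac1m\|Lx-b\|^2,\qquad \mathrm{Test}(x):=\sigma^2+\|x-x^\circ\|_\Sigma^2 .$$

For $\rho\in(0,1)$ put

$$\mu(\rho):=\Big(1-\sqrt{1-\sqrt\rho}\Big)^2\ \ge\ \rho/4 .$$

**Definition 1 (Admissible solution).** Fix $\rho\in(0,1)$ and one of the two cases below, with its parameter $\nu\in(0,1]$ or $K>0$. A solution $\bar x$ is *admissible* if $\mathrm{Train}(\bar x)>\rho\,\mathrm{Test}(\bar x)$ and

- (a) $\sigma^2\ge\nu\,\mathrm{Test}(\bar x)$, in which case we set $\mu_*:=\nu\mu(\rho)$; or
- (b) $n\le Km$, in which case we set $\mu_*:=\rho\mu(\rho)/(30+6K)$.

The main requirement is that the estimator stays away from interpolating the data. The training error is observed, and the test error can be estimated on held-out data. Section 4.2 gives conditions that can be checked in advance.

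### 1.4. Contributions

**Theorem 2 (Quadratic growth for every convex regularizer).** *Let Assumption 1.1 hold and let $0<\mu_0<\mu_*$. There are $r,c,C>0$, depending only on $\rho$, $\mu_0$ and $\nu$ or $K$, such that the following holds with probability at least $1-Cn^3e^{-cm}$. If an admissible solution $\bar x$ exists, then it is the only solution, and*

$$\Phi(x)\ge\Phi(\bar x)+\frac{\mu_0}2\|x-\bar x\|_\Sigma^2\qquad\text{whenever}\quad\|x-\bar x\|_\Sigma\le r\sqrt{\mathrm{Test}(\bar x)}. \tag{2}$$

There is no additive tolerance in (2), and no constant depends on $g$. In case (a), $n$ may be exponentially large in $m$.

**Theorem 3 (Linear convergence of ADMM).** *In the setting of Theorem 2, the following holds with probability at least $1-Cn^3e^{-cm}$. If an admissible solution $\bar x$ exists, then:*

*(i) $T_{KKT}$ is metrically subregular at its unique zero $(\bar x,\bar x,\bar\lambda)$, and Algorithm 1 converges linearly for every allowed choice of parameters and every starting point.*

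*(ii) For the original ADMM with $\beta=\|L\|^2/m$, the errors $E_k:=\|y^k-\bar x-(\lambda^k-\bar\lambda)/\beta\|$ satisfy, for all $k\ge1$,*

$$\|y^k-\bar x\|\le E_k,\qquad E_{k+1}\le E_k-\frac{\min\{E_k,r_1\}}{2\kappa},$$

*where $r_1:=r\sqrt{\mathrm{Test}(\bar x)/\|\Sigma\|}$ and $\kappa:=16+128(5+n/m)\operatorname{cond}(\Sigma)/\mu_0$.*

*(iii) In case (b), with $\Sigma=I$ and $\sigma>0$, the original ADMM with $\beta=1$ and $y^0=\lambda^0=0$ satisfies, for every $\epsilon\in(0,1)$,*

$$\|y^k-\bar x\|\le\epsilon\sqrt{\mathrm{Test}(\bar x)}\qquad\text{for all}\quad k\ge C\big(1+\|x^\circ\|/\sigma+\log(1/\epsilon)\big).$$

### 1.5. Insights

- **Insight into the constant.** Generalized cross-validation (Golub et al., 1979) suggests that $\mathrm{Train}/\mathrm{Test}\approx(1-\delta)^2$ for an estimator with $\delta m$ degrees of freedom. With $\rho=(1-\delta)^2$ we have $\mu(\rho)=(1-\sqrt\delta)^2$. This is the limiting smallest eigenvalue of the sample covariance of $\delta m$ isotropic variables. Apart from one direction, every convex regularizer turns out to give at least this much curvature.

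- **Insight into the conditioning.** We condition on the exact solution by a Kac–Rice formula and then apply Gaussian comparison. This order of argument comes from Celentano et al. (2023), who used it for the TAP free energy; see Asgari et al. (2025) for Kac–Rice analysis of empirical risks. Here the exponential factors cancel for every convex $g$, leaving a polynomial loss.

- **Insight into small scales.** A union bound cannot handle infinitely many scales. We instead rotate two Gaussian vectors into each other, as in the Maurey–Pisier argument (Pisier, 1986), and apply the maximal ergodic inequality. The tail bound needed for this is related to the second-order Stein formula of Bellec and Zhang (2021).

### 1.6. Outline and Notation

Section 2 derives convergence rates from quadratic growth. Section 3 proves the growth inequality in a normalized model, and Section 4 transfers it to (1). Three technical proofs are in the appendices.

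A *standard* vector or matrix has independent $N(0,1)$ entries. We write $\mathcal N_s$ for the density of $N(0,s^2I_N)$. The constants $c,C$ may change from line to line.

## 2. Linear Convergence of ADMM under Quadratic Growth

This section is deterministic and uses familiar arguments (cf. Davis and Yin, 2017; Drusvyatskiy and Lewis, 2018). Put $Q:=L^TL/m$ and $\ell:=\|Q\|$.

**Proposition 4.** *Suppose that $\Phi(x)\ge\Phi(\bar x)+\frac{\mu_1}2\|x-\bar x\|^2$ for $\|x-\bar x\|\le r_1$, where $\bar x$ is a solution and $\mu_1,r_1>0$. Then assertion (i) of Theorem 3 holds, with $\bar\lambda=\nabla f(\bar x)$. For the original ADMM with any $\beta>0$, the two inequalities in assertion (ii) hold with*

$$\kappa=4(1+\ell/\beta)^2\big(1+2(\beta+\ell)/\mu_1\big).$$

**Proof.** Let $\psi(t):=t\min\{t,r_1\}$. By convexity,

$$\Phi(x)-\Phi(\bar x)\ge\tfrac{\mu_1}2\psi(\|x-\bar x\|)\quad\text{for all }x. \tag{3}$$

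In particular, the KKT point is unique. If $(p_1,p_2,p_3)\in T_{KKT}(x,y,\lambda)$, then $p_1+p_2-Qp_3\in\partial\Phi(y)$. When $\|y-\bar x\|\le r_1$, this gives

$$\|y-\bar x\|\le(2/\mu_1)(\|p_1\|+\|p_2\|+\ell\|p_3\|).$$

Moreover, $x=y+p_3$ and $\lambda-\bar\lambda=Q(x-\bar x)-p_1$. This proves subregularity, and the result quoted in Section 1.1 gives linear convergence.

For the original ADMM and $k\ge1$, put

$$p:=y^k-\bar x,\qquad v:=(\bar\lambda-\lambda^k)/\beta,\qquad d:=x^{k+1}-y^k.$$

The optimality conditions give $-\lambda^k\in\partial g(y^k)$ and $Q(p+d)=-\beta(v+d)$. The first implies $\langle v,p\rangle\ge0$, so $\|p\|\le\|p+v\|=E_k$. Since $E_{k+1}=\|p+v+d\|$, the second implies

$$D:=E_k^2-E_{k+1}^2=\|d\|^2+\tfrac2\beta\|p+d\|_Q^2+2\langle v,p\rangle .$$

Therefore

$$\Phi(y^k)-\Phi(\bar x)\le\tfrac12\|p\|_Q^2+\beta\langle v,p\rangle\le\|p+d\|_Q^2+\ell\|d\|^2+\beta\langle v,p\rangle\le(\beta+\ell)D .$$

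Next, $p+v=p-d-Q(p+d)/\beta$, so $E_k\le2(1+\ell/\beta)\max\{\|p\|,\|d\|\}$. Using (3) and $\psi(at)\le a^2\psi(t)$ for $a\ge1$, we obtain $\psi(E_k)\le\kappa D$. Taking square roots in $E_{k+1}^2\le E_k^2-\psi(E_k)/\kappa$ finishes the proof. ∎

## 3. Verification of Quadratic Growth

### 3.1. Roadmap of Analysis

Let $X$ be a standard $m\times N$ matrix, let $\varphi$ be a deterministic closed proper convex function on $\mathbb R^N$, and put

$$F(w):=\tfrac12\|Xw\|^2+\varphi(w).$$

**Theorem 5.** *For $\rho\in(0,1)$ and $\varepsilon>0$ there are $r,c,C>0$, depending only on $\rho$ and $\varepsilon$, such that the following holds with probability at least $1-CN^3e^{-cm}$. Suppose that $F$ has a minimizer and that its least-norm minimizer $\bar w$ satisfies $\|X\bar w\|^2>\rho m\|\bar w\|^2$. Then, for all $\|d\|<r\|\bar w\|$,*

$$F(\bar w+d)-F(\bar w)\ \ge\ \frac m2\Big(\mu(\rho)\|Pd\|^2-\varepsilon\|d\|^2\Big)+\frac{\langle X\bar w,Xd\rangle^2}{4\|X\bar w\|^2}, \tag{4}$$

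*where $P$ is the orthogonal projection onto $\bar w^\perp$.*

We first localize $\bar w$ and compute its law. We then prove an estimate, valid at all scales, for convex functions of a standard vector. A change of variables connects the two. Besides Gaussian concentration, we use the following classical results.

**Gordon's inequality** (Gordon, 1988). Let $\tilde X$ be a standard $k\times N$ matrix, and let $G\in\mathbb R^N$ and $G'\in\mathbb R^k$ be independent standard vectors. For every set $\mathcal A\subset\mathbb R^N\times\mathbb R$,

$$\mathbb P\big(\exists(y,t)\in\mathcal A:\|\tilde Xy\|<t\big)\le2\,\mathbb P\big(\exists(y,t)\in\mathcal A:\|G'\|\|y\|-\langle G,y\rangle<t\big). \tag{5}$$

**Maximal ergodic inequality** (Wiener, 1939). If $(T_u)$ is a measure-preserving flow on a probability space, $V\ge0$ is integrable and $t>0$, then

$$\mathbb P\Big(\sup_{\theta>0}\frac1\theta\int_0^\theta V\circ T_u\,du>t\Big)\le\frac{\mathbb EV}t . \tag{6}$$

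### 3.2. Smoothing and Localization

**Lemma 6.** *It suffices to prove Theorem 5 for strongly convex $\varphi\in C^2(\mathbb R^N)$.*

**Proof.** See Appendix A. ∎

The next lemma needs no smoothness. Let $w_0$ minimize the population objective $\frac m2\|w\|^2+\varphi(w)$.

**Lemma 7.** *Suppose that $\|Xw_0\|^2\le2m\|w_0\|^2$, which holds with probability at least $1-e^{-m/7}$. If a minimizer $\bar w$ of $F$ satisfies $\|X\bar w\|^2>\rho m\|\bar w\|^2$, then $w_0\ne0$ and*

$$\tfrac13\|w_0\|\le\|\bar w\|\le\tfrac4\rho\|w_0\|,\qquad\|X\bar w\|^2\le3m\|\bar w\|^2 .$$

**Proof.** The probability is a chi-square tail bound. We have $-mw_0\in\partial\varphi(w_0)$ and $-X^TX\bar w\in\partial\varphi(\bar w)$. By monotonicity,

$$\|X\bar w\|^2+m\|w_0\|^2\le\langle X\bar w,Xw_0\rangle+m\langle w_0,\bar w\rangle .$$

Since $\langle X\bar w,Xw_0\rangle\le\frac34\|X\bar w\|^2+\frac13\|Xw_0\|^2$, it follows that

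$$\tfrac14\|X\bar w\|^2+\tfrac m3\|w_0\|^2\le m\|w_0\|\|\bar w\| .$$

Dropping either term on the left gives the bounds on $\|\bar w\|$. The last bound follows from $\|w_0\|\|\bar w\|\le\frac13\|w_0\|^2+\frac34\|\bar w\|^2$. ∎

### 3.3. The Law of the Minimizer

Let $\varphi$ be $C^2$ and strongly convex. For $w$ with $\langle\nabla\varphi(w),w\rangle<0$ we write, suppressing the dependence on $w$,

$$\tau:=\|w\|,\quad\hat w:=w/\tau,\quad P:=I-\hat w\hat w^T,$$

$$q:=-\nabla\varphi(w),\quad s:=\sqrt{\langle q,w\rangle},\quad H:=\nabla^2\varphi(w).$$

At $w=\bar w$ we have $q=X^TX\bar w$ and $s=\|X\bar w\|$. With $\tilde X$ a standard $(m-1)\times N$ matrix, define

$$W_w:=\frac{qq^T}{s^2}+P\tilde X^T\tilde XP,\qquad p(w):=c_m\Big(\frac s\tau\Big)^{m-1}\mathcal N_s(q),\qquad c_m:=\frac{\sqrt{2\pi}}{2^{m/2}\Gamma(m/2)} .$$

**Lemma 8 (Kac–Rice formula).** *For every Borel function $V\ge0$,*

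$$\mathbb E\big[V(\bar w,X^TX)\mathbf 1_{\{X\bar w\ne0\}}\big]=\int_{\langle q,w\rangle>0}p(w)\,\mathbb E\big[V(w,W_w)\det(W_w+H)\big]\,dw .$$

**Proof.** See Appendix B. ∎

**Lemma 9.** *For every $a>0$,*

$$\big(\mathbb E\det(W_w+H)^2\big)^{1/2}\le m!\,e^a a^{1-m}\Big(1+\frac{\|q\|^2}{as^2}\Big)\det(aI+H).$$

**Proof.** See Appendix C. ∎

### 3.4. An Estimate at All Scales

**Lemma 10.** *Let $\Lambda\ge1$ and $\eta\in(0,1)$. Let $\Psi:\mathbb R^N\to\mathbb R$ be convex with $\Lambda$-Lipschitz gradient, and suppose that, for all $z$,*

$$\|\nabla\Psi(z)\|\le\Lambda\sqrt m,\qquad\langle z,\nabla\Psi(z)\rangle\le\Psi(z)+\Lambda m .$$

*Let $\mathcal E$ be the set of pairs $(Z,G)$ such that $\Psi(Z)\le\Lambda m$ and, for some $\theta\in(0,1]$,*

$$\Psi(Z\cos\theta+G\sin\theta)>\Psi(Z)+\theta\langle\nabla\Psi(Z),G\rangle+\eta m\theta^2 .$$

*For independent standard $Z$ and $G$, we have $\mathbb P(\mathcal E)\le Ce^{-cm}$, where $c,C>0$ depend only on $\Lambda$ and $\eta$.*

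**Proof.** The function $\Psi$ is $\Lambda\sqrt m$-Lipschitz. If $\mathbb E\Psi(Z)>3\Lambda m$, concentration gives $\mathbb P(\Psi(Z)\le\Lambda m)\le e^{-2m}$, and we are done. Otherwise it gives

$$\mathbb E\,e^{u(\Psi(Z)+\Lambda m)}\le e^{4u\Lambda m+u^2\Lambda^2m/2}\qquad(u\ge0). \tag{7}$$

Write $v:=\nabla\Psi(Z)$ and $J:=\nabla^2\Psi(Z)$. The Hessian exists almost surely, and $0\preceq J\preceq\Lambda I$. Put

$$Y:=\langle G,JG\rangle-\langle Z,v\rangle .$$

Take $0<a\le1/(4\Lambda)$ and $t:=a/(1-2a\Lambda)$, so that $t\le2a$ and $0\le t-a\le4\Lambda a^2$. For $0\le x\le\Lambda$ we have $(1-2ax)^{-1/2}\le1+tx$. Integrating over $G$ therefore gives

$$\mathbb Ee^{aY}\le\mathbb E\big[\det(I+tJ)\,e^{-t\langle Z,v\rangle}e^{(t-a)\langle Z,v\rangle}\big].$$

By hypothesis and convexity, $\langle Z,v\rangle\le\Psi(Z)+\Lambda m\le\Psi(Z+tv)+\Lambda m$. The map $z\mapsto z+t\nabla\Psi(z)$ is a bi-Lipschitz bijection, and

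$$\mathcal N_1(Z)\,e^{-t\langle Z,v\rangle}=\mathcal N_1(Z+tv)\,e^{t^2\|v\|^2/2}.$$

Changing variables and using (7), we obtain

$$\mathbb Ee^{aY}\le e^{t^2\Lambda^2m/2}\,\mathbb Ee^{(t-a)(\Psi(Z)+\Lambda m)}\le e^{C_\Lambda a^2m},$$

where $C_\Lambda$ depends only on $\Lambda$. Choosing $a$ small yields

$$\mathbb E(Y-\eta m)_+\le a^{-1}e^{-a\eta m}\,\mathbb Ee^{aY}\le Ce^{-cm}. \tag{8}$$

Now consider the measure-preserving flow

$$T_u(Z,G):=(Z\cos u+G\sin u,\ G\cos u-Z\sin u).$$

The function $k(u):=\Psi(Z\cos u+G\sin u)$ has a Lipschitz derivative. By Fubini's theorem, almost surely $k''(u)=Y\circ T_u$ for almost every $u$. Hence

$$k(\theta)-k(0)-\theta k'(0)\le\tfrac12\eta m\theta^2+\theta\int_0^\theta(Y-\eta m)_+\circ T_u\,du .$$

On $\mathcal E$, the average of $(Y-\eta m)_+\circ T_u$ over some interval $[0,\theta]$ thus exceeds $\eta m/2$. The result follows from (6) and (8). ∎

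### 3.5. Proof of Theorem 5

Put $\delta:=1-\sqrt\rho$ and $\mu:=\mu(\rho)=(1-\sqrt\delta)^2$. We take $r=\eta$, where $\eta\in(0,1)$ is fixed in Step 3 in terms of $\rho$ and $\varepsilon$. Below, $c$ and $C$ depend on $\rho$ and $\eta$, while $C_0$ denotes constants depending only on $\rho$. By enlarging $C$, we may assume $m\ge2/\eta$.

By Lemma 6, we take $\varphi$ smooth and strongly convex. If $w_0=0$, Lemma 7 makes the assertion vacuous. Otherwise, replace $\varphi$ by $t^{-2}(\varphi(t\,\cdot)-\varphi(w_0))$ with $t=\|w_0\|/\sqrt m$. This leaves the assertion unchanged and normalizes

$$\|w_0\|^2=m,\qquad\varphi(w_0)=0.$$

**Step 1: An integral bound for the failure probability.** For $w$ as in Section 3.3, define

$$\xi(d):=\tfrac2m\big(\varphi(w+d)-\varphi(w)+\langle q,d\rangle\big)\ge0,$$

$$\Theta(d):=\mu\|Pd\|^2-\varepsilon\|d\|^2-\xi(d).$$

With $w=\bar w$ and $W=X^TX$, a vector $d$ violates (4) exactly when

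$$\Big[\langle d,Wd\rangle-\frac{\langle q,d\rangle^2}{s^2}\Big]+\frac{\langle q,d\rangle^2}{2s^2}<m\Theta(d). \tag{9}$$

The bracket is nonnegative by the Cauchy–Schwarz inequality. Hence a violating $d$ satisfies $\Theta(d)>0$ and $\langle q,d\rangle^2\le2ms^2\|d\|^2$. Consequently $F(\bar w+d)<F(\bar w)+m\|d\|^2$.

Let $M:=17/\rho^2$, and define

$$\begin{aligned}
\mathcal K&:=\{w:\ \|w\|\le M\sqrt m,\ \varphi(w)\le Mm^2\},\\
\Omega&:=\{w\in\mathcal K:\ \varphi(w)\ge-Mm^2,\ \tau\ge\sqrt m/3,\ \rho m\tau^2<\langle q,w\rangle\le3m\tau^2\},\\
\mathcal D_w&:=\{d:\ \|d\|<\eta\tau,\ w+d\in\mathcal K,\ \langle q,d\rangle^2\le2ms^2\|d\|^2,\ \Theta(d)>0\}.
\end{aligned}$$

Suppose that the event in Lemma 7 occurs and that the assertion of the theorem fails. Then $\|\bar w\|\le4\sqrt m/\rho$ and

$$-m\langle w_0,\bar w\rangle\le\varphi(\bar w)\le F(\bar w)\le F(w_0)\le m^2 .$$

Together with Lemma 7, these bounds show that $\bar w\in\Omega$ and that the violating vector lies in $\mathcal D_{\bar w}$.

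For $W=W_w$, the bracket in (9) equals $\|\tilde XPd\|^2$. Put

$$\Pi(w):=\mathbb P\big(\exists d\in\mathcal D_w:\ \|\tilde XPd\|^2<m\Theta(d)\big).$$

By Lemma 8 and the Cauchy–Schwarz inequality, the failure probability is at most

$$e^{-m/7}+\int_\Omega p(w)\big(\mathbb E\det(W_w+H)^2\big)^{1/2}\sqrt{\Pi(w)}\,dw. \tag{10}$$

**Step 2: Comparison with a standard Gaussian density.** On $\Omega$, both $\tau/\sqrt m$ and $s/m$ lie between positive constants depending only on $\rho$. Let $h:=1/(m+N)\le\eta$. Cover $\Omega$ by at most $Ch^{-2}$ nonempty cells of the form

$$\Omega_1=\{w\in\Omega:\ e^{-h}\tau_1\le\tau\le\tau_1,\ \ e^{-h}s_1\le s\le s_1\}.$$

Fix one cell and put $a:=\sqrt m\,s_1/\tau_1$, so that $cm\le a\le Cm$. Define

$$\chi(w):=\sqrt m\Big((1-\eta)\|w\|+\frac{\eta\|w\|^2}{2\tau_1}\Big),\qquad Z(w):=\nabla\chi(w)+\frac{\nabla\varphi(w)}{s_1}.$$

On $\Omega_1$ we have $Z=\alpha\hat w-q/s_1$, where $e^{-h}\sqrt m\le\alpha\le\sqrt m$. Expanding $\|Z\|^2$ gives

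$$\mathcal N_s(q)\le\frac e{s_1^{N}}\mathcal N_1(q/s_1)=\frac e{s_1^{N}}\mathcal N_1(Z)\exp\Big(\frac{\alpha^2}2-\frac{\alpha s^2}{\tau s_1}\Big)\le\frac C{s_1^{N}}\mathcal N_1(Z)\,e^{m/2-a}. \tag{11}$$

The last step uses $\alpha s^2/(\tau s_1)\ge e^{-3h}a\ge a-C$.

The Jacobian matrix satisfies $s_1\nabla Z\succeq aI+H-(1-\eta)a\,\hat w\hat w^T$. The determinant formula for a rank-one update therefore gives

$$s_1^N\det\nabla Z\ge\eta\det(aI+H). \tag{12}$$

We also have

$$\Big(\frac s{\tau a}\Big)^{m-1}\le e\,m^{-(m-1)/2},\qquad 1+\frac{\|q\|^2}{as^2}\le C(1+\|Z\|^2).$$

By Stirling's formula, $c_m\,m!\,e^{m/2}m^{-(m-1)/2}\le e\,m^{3/2}$. Combining these estimates with (11), (12) and Lemma 9, all exponential factors cancel:

$$p(w)\big(\mathbb E\det(W_w+H)^2\big)^{1/2}\le Cm^{3/2}(1+\|Z\|^2)\,\mathcal N_1(Z)\det\nabla Z\quad\text{on }\Omega_1. \tag{13}$$

**Step 3: The conditional probability.** Define

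$$\Psi(z):=\max_{w'\in\mathcal K}\ \langle z,w'\rangle-\chi(w')-\varphi(w')/s_1 .$$

The maximizer is $\nabla\Psi(z)$. Since $\chi$ is strongly convex with modulus $\eta\sqrt m/\tau_1\ge c$, this gradient is $C$-Lipschitz. On $\mathcal K$ we have $\|w'\|\le C\sqrt m$ and $\chi+\varphi/s_1\le Cm$. Thus $\Psi$ satisfies the hypotheses of Lemma 10 with some $\Lambda=\Lambda(\rho,\eta)$.

For $w\in\Omega_1$ we have $\nabla\Psi(Z(w))=w$, so $Z$ is injective on $\Omega_1$. After enlarging $\Lambda$, we also have

$$\Psi(Z(w))\le\sqrt m\,\tau+Mm^2/s_1\le\Lambda m .$$

Let $\mathcal E$ be the set in Lemma 10. Fix $w\in\Omega_1$, and suppose that $G\in\mathbb R^N$ and $G'\in\mathbb R^{m-1}$ satisfy

$$(Z(w),G)\notin\mathcal E,\qquad|\langle G,\hat w\rangle|\le\eta\sqrt m,\qquad\|G'\|\ge(1-\eta)\sqrt m . \tag{14}$$

We claim that, if $\eta$ is small enough, then

$$\|G'\|\|Pd\|-\langle G,Pd\rangle\ge\sqrt{m\Theta(d)}\qquad\text{for all }d\in\mathcal D_w. \tag{15}$$

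Fix $d\in\mathcal D_w$, and write $u:=\|Pd\|$ and $\xi:=\xi(d)$. Note that $d\ne0$ and $\xi<\mu u^2$. Put

$$B:=\chi(w+d)-\chi(w)-\langle\nabla\chi(w),d\rangle+\frac{m\xi}{2s_1}.$$

We have $\|w+d\|-\tau-\langle\hat w,d\rangle\le u^2/(2(1-\eta)\tau)$ and $s_1\ge s\ge(1-\delta)\sqrt m\,\tau$. Hence

$$B\le\frac{\sqrt m}{2\tau}S^2,\qquad S^2:=u^2+\eta\|d\|^2+\frac\xi{1-\delta}\le C_0\|d\|^2 .$$

Use $w+d$ as a competitor in the definition of $\Psi(Z\cos\theta+G\sin\theta)$. The first condition in (14) then gives, for every $\theta\in(0,1]$,

$$\sin\theta\,\langle G,d\rangle\le B+(1-\cos\theta)\langle Z,w+d\rangle+(\theta-\sin\theta)\langle G,w\rangle+\eta m\theta^2 .$$

The terms on the right satisfy

$$\langle Z,w\rangle=\alpha\tau-s^2/s_1\le(\delta+h)\sqrt m\,\tau,\qquad\langle Z,d\rangle\le3\sqrt m\|d\|\le3\eta\sqrt m\,\tau,$$

as well as $|\langle G,w\rangle|\le\eta\sqrt m\,\tau$ and $m\le3\sqrt m\,\tau$. Consequently,

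$$\sin\theta\,\langle G,d\rangle\le\frac{\sqrt m}{2\tau}S^2+\frac{\theta^2}2(\delta+11\eta)\sqrt m\,\tau .$$

Choose $\theta:=S/(\tau\sqrt\delta)$. Then $0<\theta\le C_0\eta$, which is at most $1$ for small $\eta$. Since $\theta/\sin\theta\le1+\theta^2$, we obtain

$$\langle G,d\rangle\le(1+C_0\eta)\sqrt{m\delta}\,S .$$

Together with the last two conditions in (14), this gives

$$\frac{\|G'\|\,u-\langle G,Pd\rangle}{\sqrt m}\ge u-\sqrt{\delta\Big(u^2+\frac\xi{1-\delta}\Big)}-C_0\sqrt\eta\,\|d\| . \tag{16}$$

Concavity of the square root shows that

$$\sqrt{\delta\Big(u^2+\frac\xi{1-\delta}\Big)}+\sqrt{\mu u^2-\xi}\ \le\ u+\frac\xi{2u}\Big(\frac{\sqrt\delta}{1-\delta}-\frac1{1-\sqrt\delta}\Big)\ \le\ u .$$

Moreover, $\sqrt{\mu u^2-\xi}\ge\sqrt{\Theta(d)}+\varepsilon\|d\|/2$, because the two radicands differ by $\varepsilon\|d\|^2$ and are at most $\|d\|^2$. Thus (16) implies (15) once $C_0\sqrt\eta\le\varepsilon/2$. This fixes $\eta$.

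For standard $G$ and $G'$, the last two conditions in (14) fail with probability at most $Ce^{-cm}$. Gordon's inequality (5) now yields

$$\Pi(w)\le2\,\mathbb P_G\big((Z(w),G)\in\mathcal E\big)+Ce^{-cm}\qquad(w\in\Omega_1). \tag{17}$$

**Step 4: Integration.** Insert (13) and (17) into the integral over $\Omega_1$ in (10), and change variables from $w$ to $Z$. By the Cauchy–Schwarz inequality and Lemma 10, this integral is at most

$$Cm^{3/2}\big(\mathbb E(1+\|Z\|^2)^2\big)^{1/2}\big(2\mathbb P(\mathcal E)+Ce^{-cm}\big)^{1/2}\le CNe^{-cm},$$

where $Z$ is now a standard vector. Summing over at most $C(m+N)^2$ cells and decreasing $c$ gives the bound $CN^3e^{-cm}$. ∎

## 4. Transporting the Growth Estimate to the Regression Model

### 4.1. Proofs of the Main Theorems

**Proof of Theorem 2.** Put $N:=n+1$ and

$$X:=[\,L\Sigma^{-1/2},\ -\omega\,],\qquad w(x):=\big(\Sigma^{1/2}(x-x^\circ),\ \sigma\big).$$

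Define $\varphi(w(x)):=mg(x)$, and set $\varphi:=+\infty$ at points whose last coordinate differs from $\sigma$. Then $X$ is standard, and

$$F(w(x))=m\Phi(x),\qquad\|w(x)\|^2=\mathrm{Test}(x),\qquad\|Xw(x)\|^2=m\,\mathrm{Train}(x).$$

Apply Theorem 5 with $\varepsilon:=\mu_*-\mu_0$. Intersect its event with the event $\|X\|\le2\sqrt m+\sqrt N$, which has probability at least $1-e^{-m/2}$ and implies

$$\|X\|^2/m\le10+2n/m. \tag{18}$$

All solutions have the same value of $Lx$, and hence the same training error. If one of them is admissible, so is the solution $\bar x$ of least test error. Thus (4) holds at $\bar w:=w(\bar x)$. Let $d:=w(x)-\bar w$. Its last coordinate is zero, and $\|d\|=\|x-\bar x\|_\Sigma$.

In case (a), we use $\langle d,\bar w\rangle^2\le(\|\bar w\|^2-\sigma^2)\|d\|^2$. It gives $\|Pd\|^2\ge\nu\|d\|^2$.

In case (b), put $t:=\langle X\bar w,Xd\rangle/(\sqrt m\|X\bar w\|)$. Splitting $d$ along $\bar w$ and $\bar w^\perp$, and using (18), gives

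$$\sqrt\rho\,\|d-Pd\|\le|t|+\sqrt{10+2K}\,\|Pd\|.$$

Therefore

$$\|d\|^2\le\frac{30+6K}\rho\|Pd\|^2+\frac2\rho t^2\le\frac1{\mu_*}\Big(\mu(\rho)\|Pd\|^2+\frac{t^2}2\Big).$$

In both cases the right side of (4) is at least $\frac m2\mu_0\|d\|^2$. Halving $r$ gives (2), and uniqueness follows by convexity. ∎

**Proof of Theorem 3.** We work on the same event. By (2), Proposition 4 applies with $\mu_1=\mu_0\lambda_{\min}(\Sigma)$ and the stated $r_1$. This proves (i).

For $\beta=\ell$, the constant in Proposition 4 is $16+64\ell/\mu_1$. By (18), $\ell\le(10+2n/m)\|\Sigma\|$. This proves (ii).

In (iii), the constant in Proposition 4 is bounded in terms of $K$ and $\mu_0$. Hence $E_k\le\epsilon\sqrt{\mathrm{Test}(\bar x)}$ as soon as $k\ge C(1+E_1/r_1+\log(1/\epsilon))$. It remains to bound $E_1=\|x^1-\bar x+\bar\lambda\|$. Since $x^1=\operatorname{prox}_f(0)$ and $\bar x=\operatorname{prox}_f(\bar x+\bar\lambda)$, nonexpansiveness and (18) give

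$$E_1\le\|\bar x\|+2\|\bar\lambda\|\le\|x^\circ\|+(21+4K)\sqrt{\mathrm{Test}(\bar x)} .$$

Finally, $\mathrm{Test}(\bar x)\ge\sigma^2$, so $E_1/r_1\le C(1+\|x^\circ\|/\sigma)$. ∎

### 4.2. Verifying Admissibility

A standard Gaussian width argument gives a sufficient condition. Suppose that $\sigma>0$ and $g(x^\circ)<\infty$. Let $x_{\rm pop}$ minimize $\frac12\mathrm{Test}+g$. With $G\in\mathbb R^n$ standard, put

$$\mathcal S:=\{x:\ g(x)\le g(x^\circ)+\sigma^2\},\qquad\mathcal W:=\mathbb E\sup_{x\in\mathcal S}\frac{\langle G,\Sigma^{1/2}(x-x^\circ)\rangle}{\sqrt{\mathrm{Test}(x)}} .$$

**Proposition 11.** *Let Assumption 1.1 hold, and suppose that $\mathcal W\le(1-2t)\sqrt m$ for some $t\in(0,\frac12)$. With probability at least $1-Ce^{-cm}$, where $c,C$ depend only on $t$, there is a solution $\bar x$ with*

$$\mathrm{Train}(\bar x)>t^2\,\mathrm{Test}(\bar x),\qquad\mathrm{Test}(\bar x)\le16t^{-4}\,\mathrm{Test}(x_{\rm pop}).$$

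**Proof.** The set $\{w(x)/\|w(x)\|:x\in\mathcal S\}$ has Gaussian width at most $\mathcal W+1$. By (5) and concentration, with the stated probability we have $\mathrm{Train}>t^2\,\mathrm{Test}$ throughout $\mathcal S$, and also $\|\omega\|^2\le2m$.

The latter bound places the level set $\{\Phi\le\Phi(x^\circ)\}$ inside $\mathcal S$. There, $\Phi$ dominates the coercive function $\frac{t^2}2\mathrm{Test}+g$. A solution therefore exists and lies in $\mathcal S$. The second inequality follows from Lemma 7. ∎

For norms, this removes every hypothesis on the solution.

**Corollary 12.** *Let Assumption 1.1 hold with $\sigma>0$. Let $\|\cdot\|_\bullet$ be any norm on $\mathbb R^n$, and let $A$ be the expected dual norm of $\Sigma^{1/2}G$. Suppose that*

$$g=\frac{4\sigma A}{\sqrt m}\|\cdot\|_\bullet,\qquad m\ge64\big(A\|x^\circ\|_\bullet/\sigma\big)^2 .$$

*With probability at least $1-Cn^3e^{-cm}$, there is a unique solution, and (2) and Theorem 3(i)–(ii) hold. Here $\mu_0,r,c,C$ are absolute constants.*

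**Proof.** For $x\in\mathcal S$ we have $\|x-x^\circ\|_\bullet\le2\|x^\circ\|_\bullet+\sigma\sqrt m/(4A)$. Hence $\mathcal W\le\sqrt m/2$. Also, $\mathrm{Test}(x_{\rm pop})\le\sigma^2+2g(x^\circ)\le2\sigma^2$. Proposition 11 with $t=1/4$ gives admissibility in case (a), with $\rho=1/16$ and $\nu=2^{-13}$. ∎

### 4.3. Sharpness of the Modulus

**Proposition 13.** *For every $\rho\in(0,1)$, Theorem 5 becomes false if $\mu(\rho)$ is replaced by a larger constant.*

**Proof.** In the model of Section 4.1, take $g=0$, $\Sigma=I$, $\sigma=1$ and $n/m\to\delta'\in(0,1-\sqrt\rho)$. The classical distribution theory of least squares gives, in probability,

$$\mathrm{Train}(\bar x)\to1-\delta',\qquad\mathrm{Test}(\bar x)\to1/(1-\delta').$$

Their ratio therefore exceeds $\rho$ with probability tending to one.

By the Marchenko–Pastur law, the two smallest eigenvalues of $Q$ are at most $(1-\sqrt{\delta'})^2+o(1)$. In the span of their eigenvectors, choose a small $v\ne0$ orthogonal to $\bar x-x^\circ$, and put $d:=(v,0)$. Then $Pd=d$, and the left side of (4) is at most

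$$\tfrac m2\big((1-\sqrt{\delta'})^2+o(1)\big)\|d\|^2.$$

Now let $\delta'\uparrow1-\sqrt\rho$ and $\varepsilon\downarrow0$. ∎

Since $\mu(\rho)\to0$ as $\rho\to0$, the same example shows that the condition on the training error cannot be dropped from case (b) of Theorem 2.

## 5. Conclusions

For Gaussian least squares with bounded $n/m$, the ratio of training error to test error gives, with high probability, a lower bound on the growth modulus for every convex regularizer. Together with the conditioning of $\Sigma$, this bounds the linear rate of ADMM. For larger $n$, the modulus remains dimension-free when the test error is comparable to the noise variance, while our iteration bound has a factor $1+n/m$.

The proof uses Gaussian data, the quadratic loss and a regularizer fixed in advance. It does not cover logistic or Poisson losses, data-dependent tuning, or splittings with general coefficient matrices. The factor $\mu(\rho)$ is optimal in (4); we make no such claim for the other constants.

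## Appendix A. Proof of Lemma 6

Failure of the assertion in Theorem 5 is expressed by strict inequalities involving $\bar w$ and one further point. Suppose that $F_j\to F$ pointwise, that $\min F_j\to\min F$, and that the minimizers of $F_j$ tend to $\bar w$. Then failure for $F$ implies failure for all large $j$. By Fatou's lemma, a probability bound uniform in $j$ passes to the limit. We use this observation twice.

First take $\varphi_j:=\varphi+\|\cdot\|^2/(2j)$. Whenever $F$ has a minimizer, these Tikhonov minimizers converge to its least-norm minimizer, and the minimum values converge. It therefore suffices to treat $\varphi=\varphi_0+\frac t2\|\cdot\|^2$, with $t>0$ and $\varphi_0$ closed, proper and convex.

Next write $\varphi_0=\sup_{i\ge1}l_i$ with $l_i$ affine, and put

$$\varphi_{0,j}:=\frac1j\log\Big(\frac1j\sum_{i\le j}e^{jl_i}\Big).$$

These functions are smooth and convex, and

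$$\max_{i\le j}l_i-(\log j)/j\le\varphi_{0,j}\le\varphi_0.$$

The corresponding objectives $F_j$ are uniformly coercive and converge pointwise to $F$. Every cluster point $w$ of their minimizers satisfies, for all $i$,

$$\tfrac12\|Xw\|^2+l_i(w)+\tfrac t2\|w\|^2\le\min F.$$

Hence $w=\bar w$. The same bounds show that the minimum values converge. ∎

## Appendix B. Proof of Lemma 8

Fix $w\ne0$ and put $W:=X^TX$. The vector $X\hat w$ is independent of $XP$. Rotating it onto the first coordinate axis gives the representation

$$W=(\sqrt R\,\hat w+\zeta)(\sqrt R\,\hat w+\zeta)^T+P\tilde X^T\tilde XP .$$

Here $R\sim\chi_m^2$, $\zeta$ is standard in $w^\perp$, and $R,\zeta,\tilde X$ are independent.

Thus $v:=Ww=\tau(R\hat w+\sqrt R\,\zeta)$ is independent of $\tilde X$, and the rank-one term equals $vv^T/\langle v,w\rangle$. The map $(R,\zeta)\mapsto v$ has Jacobian $\tau^NR^{(N-1)/2}$, and $\|\zeta\|^2=\|v\|^2/(\tau^2R)-R$. Hence $v$ has density

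$$p_w(v)=c_mR^{(m-1)/2}\,\mathcal N_{\tau\sqrt R}(v),\qquad R=\langle v,w\rangle/\tau^2>0 .$$

In particular, $p_w(q)=p(w)$.

Suppose first that $V$ is continuous, with compact support in $\{(w,W):\langle Ww,w\rangle>0\}$. Let $k_j$ be a probability density supported in the ball of radius $1/j$. Since $\nabla F(w)=Ww-q$ defines a $C^1$ diffeomorphism of $\mathbb R^N$, a change of variables and Fubini's theorem give

$$\mathbb E\int V\big((\nabla F)^{-1}(y),W\big)k_j(y)\,dy=\iint k_j(y)\,p_w(q+y)\,\mathbb E\big[V(w,W)\det(W+H)\,\big|\,Ww=q+y\big]\,dw\,dy .$$

By the explicit representation above, the factor multiplying $k_j(y)$ on the right is continuous and compactly supported in $(w,y)$. Letting $j\to\infty$ proves the formula for such $V$. The two sides therefore define the same measure, which proves it for all Borel $V\ge0$. ∎

## Appendix C. Proof of Lemma 9

Put $H':=H+qq^T/s^2\succ0$, and let $t_1,\dots,t_N\ge0$ be the eigenvalues of $PH'^{-1}P$. By Sylvester's determinant identity, rotational invariance and expansion in principal minors, $\det(W_w+H)$ has the same law as

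$$\det H'\sum_{I\subset\{1,\dots,N\},\ |I|\le m-1}\Big(\prod_{i\in I}t_i\Big)\det(\tilde X_I^T\tilde X_I),$$

where $\tilde X_I$ consists of the columns indexed by $I$.

For $|I|=k$, the last determinant is a product of independent chi-square variables with $m-k,\dots,m-1$ degrees of freedom. Its $L^2$ norm is

$$\prod_{j=m-k}^{m-1}\sqrt{j(j+2)}\ \le\ \frac{m!}{(m-1-k)!}\ \le\ m!\,e^aa^{k+1-m}.$$

Here we used $\prod_{j=1}^{m-1}(j+2)/j\le m^2$ and $a^i/i!\le e^a$. Minkowski's inequality now bounds the $L^2$ norm of $\det(W_w+H)$ by

$$m!\,e^aa^{1-m}\det H'\prod_{i=1}^N(1+at_i)\ \le\ m!\,e^aa^{1-m}\det(aI+H').$$

The last inequality holds because the $t_i$ are also the eigenvalues of $H'^{-1/2}PH'^{-1/2}\preceq H'^{-1}$. Finally, the determinant formula for a rank-one update gives

$$\det(aI+H')\le\big(1+\|q\|^2/(as^2)\big)\det(aI+H).\qquad∎$$
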